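\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{The least cost of an exact confidence interval for a mean under a moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An exact equal-tailed confidence interval keeps both of its error probabilities below $\alpha/2$ for every sample size and every distribution in the model. We determine what this guarantee costs for the mean of i.i.d.\ observations when it is only known that $E|X-\mu|^q\le K\sigma^q$ for some $q>2$. At distributions with all moments finite and an absolutely continuous part, the least excess expected length over the approximate Cornish--Fisher interval is asymptotically $2\theta_q\sigma(K-\kappa_q)n^{-(q-1)/2}$. Here $\kappa_q$ is the true standardised $q$th absolute moment and $\theta_q$ is explicit. One nonrandomised interval attains this value, and no exact equal-tailed interval improves on it in local averages over suitable exponential families. Under a kurtosis bound, exactness at the 95\,\% level therefore costs about $1.375(K-\kappa_4)$ observations in large samples. The proof shows that, in the same average sense, the Cornish--Fisher interval is the shortest equal-tailed interval to every order. The length results are asymptotic, and we do not compute the sample size from which our interval is informative.
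\\[1.5mm]
{\bf Keywords:} Asymptotic expansion; confidence interval; deficiency; expected length; moment bound; sample size determination.
\end{abstract}

\section{Introduction}
Confidence intervals for a mean are of two kinds. \emph{Approximate} intervals, such as those based on the central limit theorem or the bootstrap, reach their nominal level only in the limit. \emph{Exact} intervals guarantee it at every sample size. The guarantee is paid for in length, and anyone planning a study needs to know how much.

For binary data, \citet{thulin} found the price of the most common exact method. The Clopper--Pearson interval is longer than the standard approximate intervals by $n^{-1}+O(n^{-3/2})$ in expectation, so that about $2/d$ extra observations are needed to reach expected length $d$. We ask the same question for the mean of an unknown distribution, and for the best exact interval instead of a particular one.

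Without some restriction on the tails, no useful exact interval exists \citep{bs}. For bounded observations, \citet{rw} constructed an exact interval whose length has the optimal leading term $2z_{\alpha/2}\sigma n^{-1/2}$. More practical methods with this property are now available. They include the interval of \citet{gaffke}, which reduces to the Clopper--Pearson interval for binary data \citep{ming}, and the methods of \citet{am}, \citet{zd} and \citet{orabona}. For unbounded observations, first-order efficient exact intervals were given by \citet{dgg} under a kurtosis bound and by \citet{rm} under a bound on a moment of order above two. First-order efficiency says that the number of extra observations is $o(n)$. We know of no matching upper and lower bounds for that number.

Our first contribution is a formula for the least cost. Suppose that the standardised $q$th absolute moment $\kappa_q$ is known to be at most $K$, where $q>2$. Let the true distribution have all moments finite and an absolutely continuous part. Then the least excess expected length of an exact equal-tailed interval over the Cornish--Fisher interval is asymptotically
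\begin{equation}\label{main}
2\sigma(K-\kappa_q)\,\frac{(q-1)^{q-1}}{q^q}\left(\frac{\phi(z_{\alpha/2})}{(\alpha/2)\sqrt n}\right)^{q-1}.
\end{equation}
The upper bound holds at each such distribution. The lower bound holds on average over arbitrarily small balls in exponential families, which can be placed arbitrarily near any such distribution.

When $q$ is large, (\ref{main}) lies far out in the asymptotic expansion of the length, and it can only be identified if all earlier terms are known to be optimal. Our second contribution establishes this. In the same average sense, no equal-tailed interval is shorter than the Cornish--Fisher interval at any order in $n^{-1/2}$.

The Cornish--Fisher intervals are due to \citet{hall83} and \citet{withers}. Uniform Edgeworth expansions were applied to coverage errors by \citet{hj}, and our Lemma \ref{edge} adapts the method of \citet{bg}. The lower bounds combine the contamination idea of \citet{bs} with least favourable distributions \citep[Section 3.8]{lr}. We construct the latter order by order, in the spirit of the matching priors of \citet{wp}. Optimality at the first few orders is classical; see \citet{pw}.

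Section \ref{methods} defines the approximate and exact intervals. Section \ref{two} gives the upper and lower bounds for their length and translates them into sample sizes. Section \ref{one} treats one-sided bounds, and Section \ref{disc} discusses the source of the cost and the limits of the results. The proofs are in the appendix.

\section{Confidence methods for a mean}\label{methods}

\subsection{Exactness under a moment bound}
Let $X_1,\dots,X_n$ be i.i.d.\ with distribution $F$, mean $\mu$ and variance $\sigma^2$. Put
\[
\gamma_j=E(X-\mu)^j/\sigma^j,\qquad \kappa_q=E|X-\mu|^q/\sigma^q .
\]
Let $S^2=n^{-1}\sum(X_i-\bar X)^2$ and $Y_i=(X_i-\bar X)/S$, and let $\hat\gamma_j$ and $\hat\kappa_q$ be the averages of $Y_i^j$ and $|Y_i|^q$. If $S=0$, the bounds defined by formulas below are set equal to $\bar X$. Fix $0<\alpha<1$ and write
\[
\beta=\alpha/2,\qquad z=\Phi^{-1}(1-\beta),\qquad \rho=\phi(z)/\beta,
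\]
where $\Phi$ and $\phi$ are the standard normal distribution function and density.

For $q>2$ and $K>1$, the model $\cF(q,K)$ consists of all distributions with $0<\sigma<\infty$ and $\kappa_q\le K$. An interval $[L,U]$ is \emph{exact and equal-tailed} over a model if
\[
\Pr(U<\mu)\le\beta\quad\text{and}\quad\Pr(L>\mu)\le\beta
\]
for every $n$ and every $F$ in the model. We call $F$ \emph{regular} if all its moments are finite and it has a nonzero absolutely continuous part. Regularity is used only to evaluate lengths. Exactness is always required over the whole model.

\subsection{The Cornish--Fisher interval}
Our benchmark is the Wald interval with successive corrections for skewness, kurtosis and higher moments. The next result is essentially that of \citet{hall83} and \citet{withers}. We prove it because we need a uniform version.

\begin{theorem}\label{cf}
There are polynomials $a_1,a_2,\dots$, each in finitely many of $\gamma_3,\gamma_4,\dots$, such that for every $r\ge1$ and every regular $F$ the bound
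\[
U^{(r)}=\bar X+S\sum_{j=1}^r n^{-j/2}a_j(\hat\gamma)
\]
satisfies $\Pr(U^{(r)}<\mu)=\beta+O(n^{-r/2})$. The first three are $a_1=z$, $a_2=(2z^2+1)\gamma_3/6$ and
\[
a_3=z\Big(\frac{z^2+3}{4}+\frac{3z^2+5}{12}(\gamma_4-3)-\frac{16z^2+23}{72}\gamma_3^2\Big).
\]
Let $L^{(r)}(X)=-U^{(r)}(-X)$ and $\ell_n^{(r)}=E(U^{(r)}-L^{(r)})$. If $\sigma>0$ and all moments are finite, then $\ell_n^{(r)}=2z\sigma n^{-1/2}+O(n^{-3/2})$, and for $r\ge3$
\begin{equation}\label{ell}
\begin{split}
\ell_n^{(r)}&=2z\sigma n^{-1/2}+z\sigma\Delta\, n^{-3/2}+O(n^{-2}),\\
\Delta&=\frac{z^2}{2}+\frac{6z^2+7}{12}(\gamma_4-3)-\frac{16z^2+23}{36}\gamma_3^2 .
\end{split}
\end{equation}
\end{theorem}

We let $k_r\ge2$ be the highest order of a sample moment that appears in $U^{(r)}$. For Bernoulli data, the expansion of the Clopper--Pearson length in \citet[Theorem 2]{thulin} is (\ref{ell}) plus $n^{-1}-z(12\sigma)^{-1}n^{-3/2}$. The two extra terms are a continuity correction and Sheppard's correction.

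\subsection{An exact interval}\label{constr}
Fix $q$, $K$ and an integer $r>q-2$. Let $k=k_r$, and let $N\ge\max\{q,k(r+3)\}$ be an even integer. Put $V(x)=(x,x^2,\dots,x^k)$, and for a distribution $G$ let $\varphi_G(t)=\int e^{it\cdot V(x)}dG(x)$. We say that $G$ satisfies condition $C(A)$ if
\[
|\varphi_G(t)|\le1-1/A\qquad\text{whenever } A\le|t|\le n^r/A .
\]
Given an integer $A\ge2$, a sample \emph{passes} if $S>0$, $n^{-1}\sum Y_i^{4N}\le A$, and the empirical distribution of the $Y_i$ satisfies $C(A)$. Define $\theta_q=(q-1)^{q-1}q^{-q}\rho^{q-1}$ and
\begin{align}
U'&=U^{(r)}+Sn^{-(q-1)/2}\{\theta_q(K-\hat\kappa_q)^++1/A\},\label{Up}\\
U''&=\bar X+Sn^{-1/2}\times\begin{cases}z+1/A&\text{if }\max_i|Y_i|\le\sqrt n/\log n,\\ \log n&\text{otherwise.}\end{cases}\notag
\end{align}
The upper limit is $U'$ if the sample passes and $U''$ if it does not. The lower limit is obtained by reflection.

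The appendix shows that this interval is exact for all $n$ above a threshold $n_0(A)$, which does not depend on $F$. Let $[L_n,U_n]$ be the interval obtained from the largest $A\le n$ with $n_0(A)\le n$, and the whole line if there is no such $A$. It is nonrandomised, affine equivariant and symmetric in the observations.

\section{Two-sided intervals}\label{two}

\subsection{Expected length}
Write $c(F)=\theta_q\sigma(K-\kappa_q)$, so that (\ref{main}) equals $2c(F)n^{-(q-1)/2}$.

\begin{theorem}\label{upper}
Let $q>2$ and $r>q-2$. The interval $[L_n,U_n]$ is exact and equal-tailed over $\cF(q,K)$, and
\[
\limsup_{n\to\infty}\ \sup_{F\in\cF(q,K)}\sqrt n\,E(U_n-L_n)/\sigma\le2z .
\]
For every regular $F\in\cF(q,K)$,
\begin{equation}\label{len}
E(U_n-L_n)=\ell_n^{(r)}+\{2c(F)+o(1)\}\,n^{-(q-1)/2}.
\end{equation}
\end{theorem}

\subsection{Optimality of the Cornish--Fisher interval}\label{fam}
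As is usual for efficiency bounds, our lower bounds concern local averages. Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$ with a nonzero absolutely continuous part. A \emph{polynomial family of degree $k$} consists of the distributions with $\nu$-density proportional to $\exp(\tau_1x+\dots+\tau_kx^k)$, with $\tau$ in the interior of the natural parameter space. Its members are regular. We index them as $F_m$ by their first $k$ moments $m=(m_1,\dots,m_k)$, which range over an open set $\Omega$.

Let $B\subset\Omega$ be any closed ball, with centre $m^0$ and radius $\varrho$. Let $w$ be the probability density on $B$ proportional to $\exp\{-1/(\varrho^2-|m-m^0|^2)\}$, and write $\av{f}=\int f(F_m)w(m)\,dm$.

These averages can be taken arbitrarily near any regular $F$. If $F$ has bounded support, take $\nu=F$ and $\tau$ near $0$. In general, take $\nu=F$, $k$ even and $\tau$ near $(0,\dots,0,-\delta)$. As $\delta\downarrow0$, the distribution at this centre converges to $F$ in total variation and in all moments.

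\begin{theorem}\label{allorder}
Let $r\ge1$, and consider a polynomial family of degree $k\ge k_r$. Any sequence of possibly randomised intervals $[L,U]$ that is exact and equal-tailed over $\{F_m:m\in B\}$ satisfies
\[
\av{E(U-L)}\ge\big\langle\ell_n^{(r)}\big\rangle-O(n^{-(r+1)/2}).
\]
\end{theorem}

The competing interval may be designed with full knowledge of the family and of $w$. It still cannot improve the average of any term of the expansion of $\ell_n^{(r)}$ below order $n^{-(r+1)/2}$, and $r$ is arbitrary.

\subsection{The least cost of exactness}
If exactness is required over all of $\cF(q,K)$, the excess in (\ref{len}) is unavoidable.

\begin{theorem}\label{lower}
Let $q>2$ and $r>q-2$. Consider a polynomial family of degree $k\ge k_r$ and a ball $B$ on which $\kappa_q<K$. Any sequence of possibly randomised intervals $[L,U]$ that is exact and equal-tailed over $\cF(q,K)$ satisfies
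\[
\liminf_{n\to\infty}\ n^{(q-1)/2}\big\langle E(U-L)-\ell_n^{(r)}\big\rangle\ge2\av{c(F)} .
\]
The interval $[L_n,U_n]$ attains equality for every such family and ball.
\end{theorem}

The cost is linear in the slack $K-\kappa_q$. With $q=3$ it has the order $n^{-1}$ of the Clopper--Pearson cost, and at the 95\,\% level it is about $1.62\,\sigma(K-\kappa_3)/n$.

\subsection{Sample size determination}
Let $n(d)$ be the least $n$ for which $E(U_n-L_n)\le d$, and let $n_W=4z^2\sigma^2/d^2$ be the textbook sample size.

\begin{corollary}\label{size}
Let $F\in\cF(q,K)$ be regular, and take $r\ge3$ if $q\ge4$. As $d\to0$, apart from rounding,
\[
n(d)=n_W+\begin{cases}
\{2\theta_q(K-\kappa_q)/z+o(1)\}\,n_W^{2-q/2},&2<q<4,\\[1mm]
\Delta+\dfrac{27\rho^3}{128z}(K-\kappa_4)+o(1),&q=4,\\[2mm]
\Delta+o(1),&q>4.
\end{cases}
\]
\end{corollary}

The term $\Delta$ is also paid by the approximate interval. Under a kurtosis bound the deficiency of the exact interval, in the sense of \citet{hl}, is thus finite. The factor $27\rho^3/(128z)$ is about $1.13$, $1.38$ and $1.98$ at the 90\,\%, 95\,\% and 99\,\% levels. For example, let the data be normal and let $K=9$. At the 95\,\% level the exact interval then needs about $8.25$ more observations than Student's interval, in the limit $d\to0$.

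\subsection{Bounded observations and unequal tails}
The cost shrinks sharply in two situations. The first is that of bounded data.

\begin{corollary}\label{bounded}
For every $r\ge1$ there is a nonrandomised interval that is exact and equal-tailed over all distributions on $[0,1]$ and has expected length $\ell_n^{(r)}+O(n^{-(r+1)/2})$ at every regular $F$ on $[0,1]$.
\end{corollary}

Together with Theorem \ref{allorder}, this carries the first-order theory of \citet{rw} to every order at regular distributions. The second situation is that in which only the total error probability has to be controlled.

\begin{theorem}\label{total}
Let $q>2$ and $r\ge2q-2$. There is a nonrandomised interval with coverage at least $1-\alpha$ for every $n$ and every $F\in\cF(q,K)$, whose expected length at every regular $F\in\cF(q,K)$ is $\ell_n^{(r)}+O(n^{1/2-q}\log n)$.
\end{theorem}

This excess is $o(n^{-3/2})$ for every $q>2$, and so it is eventually worth less than one observation. The cost (\ref{main}) is therefore the price of controlling each tail separately.

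\section{One-sided bounds}\label{one}
An upper bound is exact at level $1-\beta$ if $\Pr(U<\mu)\le\beta$ throughout the model. We measure it by the expected overshoot $E(U-\mu)^+$. The positive part is needed in a lower bound, since an exact bound may equal $-\infty$ with probability $\beta$.

\begin{theorem}\label{onesided}
Let $q>2$ and $r>q-2$. For every regular $F\in\cF(q,K)$, the exact bound $U_n$ satisfies
\[
E(U_n-\mu)^+=E(U^{(r)}-\mu)^++\{(1-\beta)c(F)+o(1)\}\,n^{-(q-1)/2}.
\]
For a family and a ball as in Theorem \ref{lower}, any sequence of possibly randomised upper bounds $U$ that is exact at level $1-\beta$ over $\cF(q,K)$ satisfies
\[
\liminf_{n\to\infty}\ n^{(q-1)/2}\big\langle E(U-\mu)^+-E(U^{(r)}-\mu)^+\big\rangle\ge(1-\beta)\av{c(F)} .
\]
\end{theorem}

\section{Discussion}\label{disc}

\subsection{Where the cost comes from}
The following heuristic lies behind the proofs. Move a small mass $p$ to the point $\mu+\sigma\xi$. Usually this point is not observed, but it raises the mean by $\sigma p\xi$. The error probability of the upper bound then grows by about $\phi(z)\sqrt n\,p\xi$. With probability about $np$ the point is observed, and a cautious bound avoids an error, which saves $\beta np$. The balance is restored by raising the bound by $\sigma p(\xi-\sqrt n/\rho)$.

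The moment bound allows $p\approx(K-\kappa_q)\xi^{-q}$. The worst location is $\xi=q\sqrt n/\{(q-1)\rho\}$, and it gives $c(F)n^{-(q-1)/2}$. For bounded data this location is eventually impossible, which explains Corollary \ref{bounded}. For the total error probability, the first-order effects on the two tails cancel, which explains Theorem \ref{total}.

\subsection{Conclusions}
At regular distributions, the least cost of an exact equal-tailed interval is determined by the order and the slack of the moment bound. It is a bounded number of observations when $q=4$, and it tends to zero when $q>4$.

Three limitations should be kept in mind. First, we have not computed $n_0(A)$, and the proof would give a very large value. The interval of Section \ref{constr} shows what is attainable, but we do not propose it for small samples. Second, at distributions that are discrete or lack high moments, we prove only exactness and first-order efficiency. Third, the lower bounds concern local averages, and they do not exclude improvements at individual distributions.

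\appendix
\section*{Appendix: Proofs}
Throughout, $\eps=n^{-1/2}$ and $M=n^{-1}\sum V(X_i)$. The letters $c$ and $C$ denote positive constants that may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$, uniformly over the distributions considered. We use the inequalities of \citet{hoeffding} for bounded means and U-statistics.

Under a map $x\mapsto(x-a)/s$, the vector $V(x)$ undergoes an invertible affine map. If $a$, $s$ and $1/s$ are bounded, so are its linear part and the inverse. Such a map therefore turns $C(A)$ into $C(A')$, where $A'$ depends only on $A$ and these bounds.

Let $\mathcal G_n(A)$ be the set of distributions with mean $0$ and variance $1$ that satisfy $C(A)$, $|X|\le An^{1/(4k)}$ and $E|X|^{k(r+3)}\le A$.

\begin{lemma}\label{edge}
Let $u=\bar X+S\sum_{j=1}^r\eps^ja_j(\hat\gamma)$, where $a_1=z$ and $a_2,\dots,a_r$ are any polynomials in $\gamma_3,\dots,\gamma_k$. Uniformly over $G\in\mathcal G_n(A)$ and $|s|\le1$,
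\[
\Pr\nolimits_G(u<\eps s)=\Phi(s-z)+\phi(s-z)\sum_{j=1}^{r-1}\eps^j\{Q_j(s,\gamma)-a_{j+1}(\gamma)\}+O(\eps^r).
\]
Here $Q_j$ is a polynomial in $s$ and in moments of order at most $k(r+3)$, and it is determined by $a_1,\dots,a_j$.
\end{lemma}

\begin{proof}
Let $m$ and $\Sigma$ be the mean and covariance matrix of $V(X)$, and put $Z=\sqrt n(M-m)$. We have
\[
1-|\varphi_G(t)|^2=2E\sin^2\{t\cdot(V(X_1)-V(X_2))/2\}.
\]
Hence $1-|\varphi_G(jt)|^2\le j^2(1-|\varphi_G(t)|^2)$ for positive integers $j$. Taking $j=\lceil A/|t|\rceil$ and using $C(A)$ gives $|\varphi_G(t)|\le e^{-c|t|^2}$ for $|t|\le A$. In particular, the eigenvalues of $\Sigma$ lie in $[c,C]$.

Let $\psi_n=\sum_{j=0}^r\eps^j\psi^{(j)}$ be the Edgeworth density of $Z$. The Fourier transform of $\psi^{(j)}$ is $e^{-t'\Sigma t/2}$ times a polynomial in $t$ and the cumulants of $V(X)$ of order at most $j+2$. For $|t|\le\log n$, Taylor's formula shows that the characteristic function of $Z$ differs from the transform of $\psi_n$ by $O(\eps^{r+1}\log^Cn)$. For $\log n<|t|\le n^r$ both are negligible, by the previous paragraph and $C(A)$.

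Let $W$ be an independent random vector with all moments finite, whose characteristic function vanishes outside the unit ball. By Fourier inversion, $Z+n^{-r}W$ has density $\psi_n+O(\eps^{r+1}\log^Cn)$, uniformly on $\mathbb R^k$.

Write $Sa_j(\hat\gamma)=\tilde a_j(M)$. Then $u/\eps=f(Z)$, where
\[
f(x)=x_1+\sum_{j=1}^r\eps^{j-1}\tilde a_j(m+\eps x).
\]
The $\tilde a_j$ are smooth near $m$. Since $m_1=0$ and $m_2=1$, their derivatives at $m$ are polynomials in $m$. On the cube $[-2\log n,2\log n]^k$, the gradient of $f$ is $(1,0,\dots,0)+O(\eps)$. The event $|Z|>\log n$ has negligible probability by Bernstein's inequality, and so does $|W|>n^{1/4}$. Up to $O(\eps^r)$, the probability $\Pr(f(Z)<s)$ therefore lies between the integrals of $\psi_n$ over the parts of the cube where $f<s\mp C\eps^r$.

For $|s|\le2$, the part where $f<s$ is $\{x_1<\zeta\}$, with $\zeta$ a function of $x'=(x_2,\dots,x_k)$, $s$ and $\eps$. Implicit differentiation gives
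\[
\zeta=s-z+\sum_{j=1}^{r-1}\eps^j\zeta_j+O\{\eps^r(1+|x'|)^C\},
\]
where $\zeta_j$ is a polynomial in $x'$, $s$ and $m$. It involves only $a_1,\dots,a_{j+1}$, and $a_{j+1}$ enters only through the term $-a_{j+1}(\gamma)$.

Expand $\int_{-\infty}^\zeta\psi_n\,dx_1$ about $\zeta=s-z$ and integrate over $x'$. By the Gaussian decay of $\psi_n$, the remainder is $O(\eps^r)$ and the restriction to the cube can be dropped. The leading term is $\Phi(s-z)$. Every other term comes from a function $x_1\mapsto\int P(x')\psi^{(j)}(x)\,dx'$, with $P$ a polynomial. Its Fourier transform is a combination of derivatives of the transform of $\psi^{(j)}$ at $(t_1,0,\dots,0)$. This is $e^{-t_1^2/2}$ times a polynomial in $t_1$ and the moments. Since $\psi^{(j)}$ integrates to zero for $j\ge1$, all these terms have the form stated. Coordinates of $V$ on which $u$ does not depend integrate out, so $Q_j$ does not depend on the choice of $k$.
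\end{proof}

\begin{proof}[Proof of Theorem \ref{cf}]
Define recursively $a_{j+1}=Q_j(0,\cdot)$, increasing $k$ when necessary. Lemma \ref{edge} then gives, uniformly over $G\in\mathcal G_n(A)$ and $|s|\le1$,
\begin{equation}\label{key}
\Pr\nolimits_G(U^{(r)}<\eps s)=\Phi(s-z)+O(\eps|s|+\eps^r).
\end{equation}

Let $F$ be regular and standardised. It dominates a nonzero absolutely continuous measure $\nu_0$. By van der Corput's lemma and approximation by step functions, $\int e^{it\cdot V}d\nu_0\to0$ as $|t|\to\infty$. Hence
\begin{equation}\label{cramer}
|\varphi_F(t)|\le1-c\qquad\text{for }|t|\ge C .
\end{equation}
Conditioning on $|X|\le n^{1/(4k)}$ changes the law of the sample, the mean and the variance negligibly. After standardisation it gives a member of $\mathcal G_n(A)$ for a fixed $A$. The error probability now follows from (\ref{key}). The argument is uniform over a ball $B$ in a polynomial family, because there the moments are bounded, $\sigma$ is bounded below, and all members dominate a common $\nu_0$.

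The $\beta$-quantile of $T=\sqrt n(\bar X-\mu)/S$ has the expansion $-z-\eps a_2-\eps^2v$, with $a_2$ as stated and
\[
v=z\{(z^2+3)/4-(z^2-3)(\gamma_4-3)/12+5(4z^2-1)\gamma_3^2/72\};
\]
see \citet[Sections 2.5--2.6]{hall92}. Estimating $\gamma_3$ in $a_2$ adds a term linear in $x$ to $\zeta_2$, and this term contributes its Gaussian conditional mean given $x_1=-z$. The limiting covariance of $T$ and $\sqrt n\hat\gamma_3$ is $\gamma_4-3-3\gamma_3^2/2$. Thus $a_3=v+z(2z^2+1)(\gamma_4-3-3\gamma_3^2/2)/6$, which is the stated polynomial.

Since $|Y_i|\le\sqrt n$, each $|a_j(\hat\gamma)|$ is at most a power of $n$. The sample moments are close to their expectations outside a negligible event. Taylor expansion therefore gives $E\{Sa_j(\hat\gamma)\}=\sigma a_j(\gamma)+O(n^{-1})$ and $ES=\sigma\{1-(\gamma_4+3)/(8n)\}+O(n^{-2})$. Under reflection $a_2$ changes sign and $a_3$ does not. The expansions of $\ell_n^{(r)}$ follow.
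\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We first fix $A$ and show that $\Pr(U<\mu)\le\beta$ for all large $n$, uniformly over $\cF(q,K)$. Here $U$ is the upper limit built with this $A$. The lower limit is handled by reflection. By equivariance, let $\mu=0$ and $\sigma=1$, so that $E|X|^q\le K$. Put $T=\sqrt n\bar X/S$ and $\beta'=\Phi(-z-1/A)<\beta$.

\emph{Step 1: consequences of passing.} The variable $S^2$ is $(n-1)/n$ times the U-statistic with kernel $(x-y)^2/2$. As $q>2$, this kernel has mean at least $1/2$ after truncation at a fixed level. Hence $\Pr(S<1/2)$ is negligible.

Put $\eta=1/(64A)$, $a=(2/\eta)^{1/2}$ and $I=\{i:|X_i|\le a\}$. Outside a negligible event, $|I|\ge(1-\eta)n$. If the sample also passes, then $n^{-1}\sum Y_i^4\le A$, and the Cauchy--Schwarz inequality gives
\[
n^{-1}\sum_{i\notin I}Y_i^2\le\frac18,\qquad \Big|n^{-1}\sum_{i\in I}Y_i\Big|=\Big|n^{-1}\sum_{i\notin I}Y_i\Big|\le\frac18 .
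\]
The $Y_i$ with $i\in I$ thus have an average of modulus at most $1/4$, and they lie within $2a/S$ of it. So $7/8\le(1/4+2a/S)^2$, which gives $S\le3a$ and $|\bar X|\le2a$.

Consequently there is a constant $A'\ge1$ such that, outside a negligible event, passing implies
\begin{equation}\label{raw}
n^{-1}\sum X_i^{4N}\le A',\quad\text{and the empirical law of the $X_i$ satisfies }C(A').
\end{equation}
Let $b=(A'n)^{1/(4N)}$, and call an observation an \emph{outlier} if $|X_i|>b$. Under (\ref{raw}) there are no outliers. Let $p=\Pr(|X|>b)$, and let $G$ be the law of $X$ given $|X|\le b$. Its mean and standard deviation satisfy $\mu_G\to0$ and $\sigma_G\to1$ uniformly.

\emph{Step 2: distributions that rarely pass.} Choose $\Gamma$ with $e^{-\Gamma}<(\beta-\beta')/2$. If $np>\Gamma$, the probability of passing is at most $e^{-\Gamma}+o(1)$. Suppose instead that $E_GX^N>A'+1$, or that $G$ violates $C(2A')$ at some $t$. Under $G$ we have $X^N\le Cn^{1/4}$. Hoeffding's inequality, applied to $X^N$ or to $e^{it\cdot V(X)}$, shows that (\ref{raw}) has negligible probability.

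By Lyapunov's theorem and uniform integrability, $T$ is asymptotically standard normal, uniformly over the model. In each of these cases, therefore,
\[
\Pr(U<0)\le\Pr(T<-z-1/A)+\Pr(\text{pass})\le\beta'+e^{-\Gamma}+o(1)<\beta .
\]
From now on we may assume that $np\le\Gamma$, that $E_GX^N\le A'+1$, and that the standardised version of $G$ lies in $\mathcal G_n(A'')$ for a constant $A''$. H\"older's inequality then gives $|\mu_G|=O(n^{1/q-1})=o(\eps)$.

\emph{Step 3: samples without outliers.} Put $\Lambda=E(|X|^q;|X|>b)$, so that $\Lambda\le K-(1-p)E_G|X|^q$. Under $G$, Hoeffding's inequality shows that, outside a negligible event, $S=1+o(1)$, $\hat\kappa_q=E_G|X|^q+o(1)$, and $\hat\gamma_3,\dots,\hat\gamma_k$ are bounded. Then $U'\le U''$, and so
\[
U\ge U'\ge U^{(r)}+\delta,\qquad \delta=\eps^{q-1}\{\theta_q\Lambda+1/(2A)\}.
\]
Applying (\ref{key}) with $s=(|\mu_G|-\delta)/(\eps\sigma_G)=o(1)$ yields
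\begin{equation}\label{nooutl}
\Pr\nolimits_G(U<0)-\beta\le\phi(z)\sqrt n\,\{(1+o(1))|\mu_G|-(1-o(1))\delta\}+O(\eps^r).
\end{equation}

\emph{Step 4: samples with outliers.} By Step 1, these samples use $U''$ outside a negligible event. Call an outlier \emph{large} if its modulus exceeds $x^*=3\sqrt n/\log n$, and \emph{moderate} otherwise. Let $p_1$ and $p_2$ be the probabilities that an observation is a moderate or a large outlier. Markov's inequality gives $np_2=o(1)$. The probability of at least $j$ outliers is at most $(np)^j/j!$, which is $o(np)$ for $j>\sqrt{\log n}$.

Condition on the positions and values $x_1,\dots,x_j$ of the outliers, where $1\le j\le\sqrt{\log n}$, and put $v=\eps^2\sum x_i^2$. The other observations are i.i.d.\ from $G$. Uniformly in the conditioning,
\[
S^2=(1+v)(1+o_P(1)),\qquad T=\Big(Z_n+\eps\sum x_i\Big)\Big/S,
\]
where $Z_n$ is asymptotically standard normal and $|\eps\sum x_i|\le\sqrt{jv}$.

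If all the outliers are moderate, then $jv=o(1)$. The conditional probability of $U''<0$ is then at most $\beta'+o(1)$. If one is large, put $y=\eps\max|x_i|>3/\log n$. Then
\[
\eps\max_i|Y_i|\ge(1-o_P(1))\frac{y}{\sqrt{1+jy^2}}\ge\frac{3-o_P(1)}{\log n},
\]
while $|T|\le O_P(1)+2\sqrt j$. So $U''$ uses the critical value $\log n$ with probability tending to one, and the conditional probability of $U''<0$ is $o(1)$.

\emph{Step 5: the balance.} There is no outlier with probability $\pi_0=(1-p)^n\ge c$. There are outliers, all moderate, with probability at least $cnp_1$. There is a large outlier with probability $(1+o(1))np_2$. Steps 3 and 4 give
\begin{equation}\label{balance}
\Pr(U<0)-\beta\le\pi_0\{\Pr\nolimits_G(U<0)-\beta\}-cnp_1-\beta np_2+o(np)+O(\eps^r).
\end{equation}
By H\"older's inequality, $(1-p)|\mu_G|\le p_1x^*+\Lambda^{1/q}p_2^{1-1/q}$. Moreover $\sqrt n\,p_1x^*=o(np_1)$, so all terms in $p_1$ together are nonpositive. Inserting (\ref{nooutl}) and using $\pi_0\le1$, we bound the right side of (\ref{balance}) by
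\[
\pi_0\beta\big\{(1+o(1))\rho\sqrt n\,\Lambda^{1/q}p_2^{1-1/q}-(1-o(1))np_2-(1-o(1))\rho\sqrt n\,\delta\big\}+O(\eps^r).
\]
For $h>0$ we have
\begin{equation}\label{young}
\sup_{p\ge0}\,(hp^{1-1/q}-np)=(q-1)^{q-1}q^{-q}h^qn^{1-q}.
\end{equation}
The first two terms in braces therefore sum to at most $(1+o(1))\rho\theta_q\Lambda\eps^{q-2}$. Hence
\[
\Pr(U<0)-\beta\le-\pi_0\beta\eps^{q-2}\{\rho/(2A)-o(1)\}+O(\eps^r),
\]
which is negative for large $n$ because $r>q-2$. This gives the threshold $n_0(A)$. We take it so large that passing samples also satisfy $\bar X\le U'\le\bar X+\eps S(z+1/A)$. Exactness of $[L_n,U_n]$ follows, and the value $A_n$ that it uses tends to infinity.

\emph{Step 6: expected length.} If $\max|Y_i|>\sqrt n/\log n$ and $S\ge1/2$, then $\max|X_i|>\sqrt n/(4\log n)$. This has probability $O(n^{1-q/2}\log^qn)$. Since $ES^2\le1$, the Cauchy--Schwarz inequality gives $\sqrt nE(U_n-L_n)\le2(z+1/A_n)+o(1)$, uniformly over the model.

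Now let $F$ be regular. Outside a negligible event, the sample moments up to order $4N$ are within any fixed distance of their expectations. The empirical version of $\varphi_F$ then has a bounded Lipschitz constant. Hoeffding's inequality on a grid of polynomially many points shows that it is uniformly close to $\varphi_F$ on $|t|\le n^{r+1}$. By (\ref{cramer}), there is a fixed $A_0$ with which the sample passes outside a negligible event. It then passes with every $A\ge A_0$.

On the exceptional event, both $U_n-L_n$ and $|U^{(r)}-L^{(r)}|$ are at most $Sn^C$, so that event contributes negligibly. Finally, $S(K-\hat\kappa_q)^+\to\sigma(K-\kappa_q)$ in $L^1$, and $1/A_n\to0$. This proves (\ref{len}). As in the proof of Theorem \ref{cf}, the convergence is uniform over a ball $B$.
\end{proof}

The lower bounds follow from the next lemma. It says that the Cornish--Fisher interval minimises a Lagrangian up to an error of order $\eps^r$.

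\begin{lemma}\label{lagr}
Consider a polynomial family of degree $k\ge k_r$ and a ball $B$. There are functions $\lambda_+$ and $\lambda_-$, depending on $n$ and vanishing outside $B$, such that $\lambda_\pm=\sigma w/\phi(z)+O(\eps)$ and $\lambda_\pm\ge-\eps^r$ for large $n$, with the following property. If $L$ and $U$ are possibly randomised statistics with $U-L\ge-\eps\eta_n$ for constants $\eta_n\to0$, then
\[
\begin{split}
\big\langle E(U-L)-\ell_n^{(r)}\big\rangle\ge{}&-\eps\int\lambda_+\{\Pr\nolimits_m(U<m_1)-\beta\}\,dm\\
&-\eps\int\lambda_-\{\Pr\nolimits_m(L>m_1)-\beta\}\,dm-O(\eps^{r+1}).
\end{split}
\]
\end{lemma}

\begin{proof}
Define
\[
\mathcal R(L,U)=\int\big\{wE_m(U-L)/\eps+\lambda_+\Pr\nolimits_m(U<m_1)+\lambda_-\Pr\nolimits_m(L>m_1)\big\}\,dm .
\]
Theorem \ref{cf} holds uniformly on $B$, so it suffices to prove that $\mathcal R(L,U)\ge\mathcal R(L^{(r)},U^{(r)})-O(\eps^r)$. We may assume that $L$ and $U$ are finite almost surely, since otherwise the average length is infinite.

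\emph{Reduction to one sample.} Choose concentric closed balls $B\subset B'\subset B''\subset\Omega$ with strictly increasing radii. For $m\in B$, the event $M\notin B'$ has exponentially small probability. Its contribution to $\mathcal R(L^{(r)},U^{(r)})$ is negligible, and its contribution to $\mathcal R(L,U)$ is bounded below by a negligible quantity.

At a sample with $M=x\in B'$, the likelihood of $F_m$ divided by that of $F_x$ is $e^{-nD(x,m)}$, where $D(x,m)$ is the Kullback--Leibler divergence $E_x\log(dF_x/dF_m)$. This function is smooth. On $B''$ it satisfies $D(x,m)\ge c|x-m|^2$ and
\[
D(x,x+v)=\tfrac12v'\Sigma(x)^{-1}v+O(|v|^3),
\]
where $\Sigma(x)$ is the covariance matrix of $V(X)$ under $F_x$. Put $c_0(x)=\det\{2\pi\Sigma(x)\}^{-1/2}$. For $f$ supported in $B''$ and $v=(s,v_2,\dots,v_k)$, let
\[
Hf(x,s)=c_0(x)\int e^{-nD(x,x+\eps v)}f(x+\eps v)\,dv_2\cdots dv_k,\qquad \bar Hf(x)=\int Hf(x,s)\,ds .
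\]
Let $\Pi_n$ be the measure on samples with $M\in B'$ whose density with respect to $\nu^n$ is $\eps^k/c_0(M)$ times the likelihood of $F_M$. Its total mass is bounded, because
\[
\mathrm{vol}(B'')\ge\int_{B''}\Pr\nolimits_m(M\in B')\,dm=\int\bar H1_{B''}(M)\,d\Pi_n
\]
and $\bar H1_{B''}\ge c$ on $B'$.

Write $L=M_1+\eps l$ and $U=M_1+\eps u$. By Fubini's theorem and the substitution $m=M+\eps v$, the samples with $M\in B'$ contribute $\int R_M(l,u)\,d\Pi_n$ to $\mathcal R(L,U)$, averaged over any randomisation. Here
\[
R_x(l,u)=(u-l)\bar Hw(x)+\int_u^\infty H\lambda_+(x,s)\,ds+\int_{-\infty}^lH\lambda_-(x,s)\,ds .
\]
The Cornish--Fisher interval corresponds to values $l^*=-z\sigma(x)+O(\eps)$ and $u^*=z\sigma(x)+O(\eps)$. They are polynomials in $\eps$ and smooth functions of $x$, because $k\ge k_r$. It remains to choose $\lambda_\pm$ so that
\begin{equation}\label{point}
R_x(l,u)\ge R_x(l^*,u^*)-O(\eps^r)\qquad\text{uniformly for }x\in B'\text{ and }u-l\ge-\eta_n .
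\end{equation}

\emph{Choice of the multipliers.} Let $f$ be smooth and supported in $B$. The exponent $\eps^{-2}D(x,x+\eps v)$ is smooth in $\eps$, also at $\eps=0$. For $|v|\le\log n$, the $\eps$-derivatives of the integrand are bounded by polynomials in $v$ times $e^{-c|v|^2}$. The region $|v|>\log n$ is negligible. Taylor expansion in $\eps$ thus gives, uniformly on $B'$,
\[
\bar Hf=\sum_{j<r}\eps^j\mathcal A_jf+O(\eps^r),\qquad Hf(x,u^*)=\sum_{j<r}\eps^j\mathcal B_jf+O(\eps^r).
\]
Here $\mathcal A_j$ and $\mathcal B_j$ are linear differential operators with smooth coefficients, $\mathcal A_0f=f$ and $\mathcal B_0f=\phi(z)f/\sigma$. Define
\begin{equation}\label{rec}
\lambda_j=\frac{\sigma}{\phi(z)}\Big(\mathcal A_jw-\sum_{i=1}^j\mathcal B_i\lambda_{j-i}\Big),\qquad \lambda_+=\sum_{j<r}\eps^j\lambda_j .
\end{equation}
Then $H\lambda_+(x,u^*)=\bar Hw(x)+O(\eps^r)$. Define $\lambda_-$ in the same way from $l^*$. The gradient of $R_x$ at $(l^*,u^*)$ is now $O(\eps^r)$.

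Each $\lambda_j$ is a differential operator applied to $w$. Direct differentiation gives $|\partial^aw|\le C_aw(1+|\log w|)^{2|a|}$ where $w>0$. Hence $|\partial^aw|\le C_a'(w+\eps^r)\log^{2|a|}n$ everywhere. It follows that
\begin{equation}\label{rel}
\lambda_\pm=\frac{\sigma w}{\phi(z)}+O\{\eps^{1/2}(w+\eps^r)\},\qquad |\nabla\lambda_\pm|\le C(w+\eps^r)\log^Cn ,
\end{equation}
and in particular $\lambda_\pm\ge-\eps^r$ for large $n$. Integrating the bound on $\nabla\log(w+\eps^r)$ along a segment also gives
\begin{equation}\label{slow}
w(x+\eps v)+\eps^r=(1+o(1))(w(x)+\eps^r)\qquad\text{for }|v|\le\log n .
\end{equation}

\emph{Proof of (\ref{point}).} If $w(x)<\eps^r$, then (\ref{rel}) and (\ref{slow}) give $R_x(l^*,u^*)=O(\eps^r)$ and $R_x(l,u)\ge-O(\eps^r)$, as required.

Suppose that $w(x)\ge\eps^r$, and write $\sigma=\sigma(x)$. By (\ref{rel}) and (\ref{slow}), $\bar Hw(x)/w(x)\to1$ and
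\[
H\lambda_\pm(x,s)/w(x)-\phi(s/\sigma)/\phi(z)\to0 .
\]
The latter convergence holds in $L^1(ds)$ and, together with the first derivative in $s$, uniformly on compact sets. Both are uniform in $x$. Hence $R_x(l,u)/w(x)=R^0(l,u)+o(1+|u-l|)$, where
\[
R^0(l,u)=\frac{\sigma}{\phi(z)}+\int_l^u\Big(1-\frac{\phi(s/\sigma)}{\phi(z)}\Big)ds .
\]
The integrand is negative exactly on $(-z\sigma,z\sigma)$. Fix a small square centred at $(-z\sigma,z\sigma)$. Outside it, and subject to $u-l\ge-\eta_n$, the function $R^0$ exceeds its value at the centre by at least $c(1+|u-l|)$. So there $R_x(l,u)\ge R_x(l^*,u^*)$ for large $n$.

Inside the square $R_x$ is convex for large $n$. Indeed, it is a sum of a function of $u$ and a function of $l$, with positive second derivatives $-\partial_sH\lambda_+(x,u)$ and $\partial_sH\lambda_-(x,l)$. Its gradient at $(l^*,u^*)$ is $O(\eps^r)$, so (\ref{point}) holds in the square as well.
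\end{proof}

\begin{proof}[Proof of Theorem \ref{allorder}]
Both error probabilities are at most $\beta$, and $\lambda_\pm\ge-\eps^r$. Both integrals in Lemma \ref{lagr} are therefore at most $O(\eps^r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix a small $\eta>0$. For $m\in B$ put
\[
\xi=\frac{q}{(q-1)\rho\eps},\qquad p=(1-\eta)(K-\kappa_q)\xi^{-q},\qquad g(m)=(1-\eta)\sigma(K-\kappa_q).
\]
Let $G$ be the mixture of $F_m$, with weight $1-p$, and a point mass at $\mu+\sigma\xi$. Its mean is $\mu+\xi^{1-q}g(m)$ and its variance is at least $(1-p)\sigma^2$. By Minkowski's inequality,
\[
\kappa_q(G)\le\kappa_q+(1-\eta)(K-\kappa_q)+o(1).
\]
So $G\in\cF(q,K)$ for all $m\in B$ when $n$ is large. Since $G^n\ge(1-p)^nF_m^n$ and $np\to0$, exactness at $G$ gives
\[
\Pr\nolimits_m\{U<\mu+\xi^{1-q}g(m)\}\le\beta(1-p)^{-n}=\beta+(1+o(1))\beta np .
\]
A point mass at $\mu-\sigma\xi$ gives the corresponding inequality for $L$.

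Extend $g$ to $\mathbb R^k$ by composing it with the projection onto $B$, and take $\eta$ so small that $g>2\eta$. Put $t=\xi^{1-q}\{g(M)-\eta\}$, $\tilde U=U-t$ and $\tilde L=L+t$. Outside a negligible event, $|g(M)-g(m)|\le\eta$. Hence both error probabilities of $(\tilde L,\tilde U)$ are at most $\beta+(1+o(1))\beta np$.

As $t=O(\eps^{q-1})=o(\eps)$, Lemma \ref{lagr} applies to this pair. We have
\[
\eps\,\frac{\sigma}{\phi(z)}\,\beta np=\frac{q-1}{q}\,\xi^{1-q}g(m),
\]
and $\eps^{r+1}=o(\xi^{1-q})$. Adding $2\av{Et}$ to the resulting bound gives
\[
\big\langle E(U-L)-\ell_n^{(r)}\big\rangle\ge2\xi^{1-q}\Big\{\av g-\eta-\frac{q-1}{q}\av g-o(1)\Big\}.
\]
Now $\xi^{1-q}/q=\theta_q\eps^{q-1}$, and the inequality follows on letting $\eta\to0$. Equality for $[L_n,U_n]$ follows from the uniformity of (\ref{len}) over $B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
By (\ref{len}) and Theorem \ref{cf}, $E(U_n-L_n)=2z\sigma(n-D_n)^{-1/2}$, where $D_n$ is the expression added to $n_W$ in the corollary, with $n$ in place of $n_W$. Solving for $n$ gives the result.
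\end{proof}

\begin{proof}[Proof of Corollary \ref{bounded}]
Use the interval of Section \ref{constr} with $q=r+3$, order $r+2$ and $K=(2A)^q$ when $S\ge1/A$. Report $[0,1]$ otherwise. If $\sigma\ge1/(2A)$, then $F\in\cF(q,K)$. If $\sigma<1/(2A)$, then $\Pr(S\ge1/A)$ is negligible. The interval is therefore exact for all $n$ above a threshold that depends only on $A$.

Let $A\to\infty$ so slowly that this threshold is met and $K\le\sqrt n$, reporting $[0,1]$ for the finitely many $n$ where this is impossible. Passing does not depend on $K$. Step 6 of the proof of Theorem \ref{upper} thus gives the expected length $\ell_n^{(r+2)}+O(K\eps^{r+2})=\ell_n^{(r)}+O(\eps^{r+1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{total}]
Replace (\ref{Up}) by $U'=U^{(r)}+Sn^{1/2-q}\log n$, and follow the proof of Theorem \ref{upper}. Steps 1, 2 and 4 are unchanged. In place of (\ref{balance}) they give
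\[
\Pr(0\notin[L,U])-\alpha\le\pi_0\{\Pr\nolimits_G(0\notin[L,U])-\alpha\}-cnp+O(\eps^r).
\]
Put $s=-\mu_G/(\eps\sigma_G)$ and $t=\frac12n^{1-q}\log n$. By (\ref{key}) and its reflection,
\[
\begin{split}
\Pr\nolimits_G(0\notin[L,U])&\le\Phi(s-t-z)+\Phi(-s-t-z)+O(\eps|s|+\eps t+\eps^r)\\
&\le\alpha-\phi(z)t+O(s^2+|\mu_G|+\eps^r).
\end{split}
\]
The Cauchy--Schwarz inequality gives $s^2\le Cnp\,E(X^2;|X|>b)=o(np)$. By (\ref{young}), $|\mu_G|\le Cp^{1-1/q}\le\eta np+C_\eta n^{1-q}$ for every $\eta>0$. Since $\eps^r\le n^{1-q}=o(t)$, the total error probability is below $\alpha$ for large $n$. The choice of $A_n$ and the calculation of the length are as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{onesided}]
By Step 6 of the proof of Theorem \ref{upper}, $(U_n-U^{(r)})/\eps^{q-1}\to c(F)$ in $L^1$. Also $(U^{(r)}-\mu)/\eps$ converges in distribution to $N(z\sigma,\sigma^2)$, which is positive with probability $1-\beta$. As $\eps^{q-1}=o(\eps)$, the first claim follows.

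For the second claim, repeat the proof of Lemma \ref{lagr} with the loss $(U-m_1)^+$ and a single multiplier $\lambda$. The function to be minimised becomes
\[
R_x(u)=\int(u-s)^+Hw(x,s)\,ds+\int_u^\infty H\lambda(x,s)\,ds .
\]
In (\ref{rec}), let the $\mathcal A_j$ come from the expansion of $\int_{-\infty}^{u^*}Hw(x,s)\,ds$. Then $\mathcal A_0f=(1-\beta)f$, $\lambda=(1-\beta)\sigma w/\phi(z)+O(\eps)$ and $R_x'(u^*)=O(\eps^r)$.

The case $w(x)<\eps^r$ is as before. Otherwise $R_x/w(x)=R^0+o(1+u^+)$, where
\[
(R^0)'(u)=\Phi(u/\sigma)-(1-\beta)\phi(u/\sigma)/\phi(z).
\]
This derivative has the sign of $u-z\sigma$, because $\Phi/\phi$ is increasing. It tends to $1$ as $u\to\infty$, and its own derivative is positive at $z\sigma$. The argument for (\ref{point}) therefore applies, and every statistic $\tilde U$ satisfies
\[
\big\langle E(\tilde U-\mu)^+-E(U^{(r)}-\mu)^+\big\rangle\ge-\eps\int\lambda\{\Pr\nolimits_m(\tilde U<m_1)-\beta\}\,dm-O(\eps^{r+1}).
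\]
Take $\tilde U=U-t$ as in the proof of Theorem \ref{lower}. Then
\[
E(U-\mu)^+-E(\tilde U-\mu)^+\ge E(t;\tilde U\ge\mu)\ge(1-\beta-o(1))\,\xi^{1-q}\{g(m)-2\eta\}.
\]
Adding the two bounds gives $(1-\beta)\xi^{1-q}\{\av g/q-2\eta-o(1)\}$. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
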